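# The Cost of a Tie: A Tight Cube-Root Regret Bound for Continuous Exploration and Exploitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous exploration and exploitation (CEE) algorithm of Dai, Gai and Krishnamachari senses restless Markov channels in steps of growing length $G(n)$. If the channel means are distinct, its regret is $O(G(n)\ln n)$, however slowly $G$ diverges. We determine how far this guarantee extends when the best channels may be tied. For two identical best channels and slowly varying steps, we prove that the regret is
$$\big(-\kappa/\sigma^2+o(1)\big)\sqrt{2Ln\ln n/G(n)} .$$
Here $L$ is the exploration constant, $\sigma^2$ is the asymptotic variance of the rewards, and $\kappa$ is the first moment of their autocovariances. The regret can therefore be of order nearly $\sqrt n$ even when every channel is optimal. We then show that no divergent step sequence achieves regret $o((n\ln n)^{1/3})$ on both of two fixed instances. Finally, we give one sequence that achieves $O((n\ln n)^{1/3})$ on every instance with positive transition matrices.

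## I. Introduction

In a multi-armed bandit problem, a player repeatedly chooses among arms with unknown reward statistics. Its regret is the expected reward it loses against a genie who always plays an arm of highest mean. When rewards are independent over time, regret comes only from inferior arms, and moving between two optimal arms is free.

In a restless bandit, every arm evolves as a Markov chain whether or not it is played. This models opportunistic spectrum access, where the arms are channels and the player is a secondary user. Dai, Gai and Krishnamachari [1] proposed CEE for this problem. It applies an upper confidence bound (UCB) rule to steps of growing length, and it has near-logarithmic regret without prior knowledge of the channels. Their formulation assumes strictly ordered means. This excludes identical channels, which are a standard model of spectrum access [2].

In this paper, we show that the assumption cannot be removed, and we find the price of removing it. CEE keeps moving between tied channels, and it tends to leave a channel after a poor step. On a negatively correlated channel, a poor step predicts a small rebound, which the player then misses. Longer steps reduce this loss but make the exploration of inferior channels more expensive.

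We prove three results for single channel selection.

- We find the order of the loss for any number of identical best channels, and its exact constant for two (Theorem 1).
- For every divergent step sequence, regret $O(\psi(n))$ on a fixed untied instance forces regret $\Omega(\sqrt{n\ln n/\psi(n)})$ on a fixed tied instance (Theorem 2).
- The resulting barrier $(n\ln n)^{1/3}$ is attained (Theorem 3).

Section II discusses earlier work, and Section III gives the model. Section IV analyzes tied channels, and Section V treats the choice of step lengths. Section VI evaluates the results on the channels of [1], and Section VII concludes.

## II. Related Work

Lai and Robbins [3] established the logarithmic order of regret for independent rewards. Anantharam *et al.* [4] treated rested Markov arms. Auer *et al.* [5] introduced the UCB1 index on which CEE is built. In these models, the expected numbers of inferior plays determine the regret up to a constant.

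For restless arms, Tekin and Liu [6] obtained logarithmic regret using regenerative cycles, assuming a unique best arm. Liu, Liu and Zhao [7] used geometrically growing epochs. Both analyses, like that of [1], charge a constant for each switch. Grünewälder and Khaleghi [8] emphasized that adaptive sampling times can change the law of the observed rewards. Recently, Hira *et al.* [9] showed that inferior plays determine the regret to first order for rarely switching algorithms with a unique best arm. They also proved a super-logarithmic lower bound for rarely switching algorithms. To our knowledge, the cost of switching between independent tied channels has not been evaluated before.

For independent rewards, Kalvit and Zeevi [10] proved that UCB divides its plays evenly between tied arms; see also Khamaru and Zhang [11]. Our Lemma 2 is a restless counterpart of that result. Fan and Glynn [12] showed that serial dependence can give UCB polynomial regret, through rare events on which the best arm is neglected. The loss studied here needs no inferior arm at all.

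Our tools are the local limit theorem for Markov chains [13], [14], a discrete form of Tanaka's formula, and the potential kernel of a random walk [15].

## III. Problem Formulation

There are $N\ge2$ independent channels, and the player senses one in each slot. Channel $j$ is a finite Markov chain with an arbitrary initial state and rewards $r^j_x\in[0,1]$. Its transition matrix $P_j$ has positive entries. As in the simulations of [1], the same matrix applies whether or not the channel is sensed.

Let $\pi_j$ be the stationary distribution, $\mu_j$ the stationary mean reward, and $\mu^*=\max_j\mu_j$. A channel is *optimal* if $\mu_j=\mu^*$ and *inferior* otherwise. Let $M$ be the number of optimal channels. A channel is *noisy* if its reward is not constant.

The regret $r(n)$ is $n\mu^*$ minus the expected reward in the first $n$ slots. We write
$$r(n)=\Pi(n)+\Gamma(n),\qquad \Pi(n)=\sum_j(\mu^*-\mu_j)\,\mathbb E[\text{slots spent on } j \text{ by time } n].$$
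Thus $\Pi\ge0$ is the cost of inferior channels, and the remainder $\Gamma$ is our main subject.

Let $\gamma_j(k)$ be the stationary autocovariance of the rewards at lag $k$. Define
$$f_j=r^j-\mu_j,\quad H_j=\sum_{k\ge1}P_j^kf_j,\quad \sigma_j^2=\gamma_j(0)+2\sum_{k\ge1}\gamma_j(k),\quad \kappa_j=\sum_{k\ge1}k\gamma_j(k).$$
We omit $j$ when discussing a single channel. For some $\theta<1$ we have $\|P^kH\|_\infty\le C\theta^k$. Along a path $(X_t)$, the variables
$$f(X_t)+H(X_t)-H(X_{t-1})\tag{1}$$
are bounded martingale differences with stationary variance $\sigma^2$. Since $P$ is positive, $\sigma=0$ would force $H$, and then $f$, to be constant. So noisy channels have $\sigma>0$.

Let $S_m=\sum_{t=1}^m f(X_t)$. By (1), $S_m/\sqrt m$ has uniformly sub-Gaussian tails and converges in law to $\mathcal N(0,\sigma^2)$. We write $\varphi_\sigma$ for the density of this law.

Constants $c,C>0$ may depend on the instance and on the parameters of the algorithm, but not on time.

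## IV. Analysis for Tied Channels

### A. The CEE Algorithm

CEE uses a constant $L>0$ and a non-decreasing sequence of positive integers $B_k\to\infty$. (In [1], $L>2$.) In step $k$ it plays one channel $a_k$ for $B_k$ slots. We use the following notation.

- $n_k=B_1+\dots+B_k$, $\ \Lambda_k=L\ln n_k$, and $b_k=B_k^{-1/2}$.
- $\xi_k$ is the average reward in step $k$, minus $\mu_{a_k}$.
- $s_j(k)$ is the number of steps among the first $k$ that play $j$.
- $Z_j[s]$ is the sum of $\xi_k$ over the first $s$ steps that play $j$.
- $x_k^j$ is the state of channel $j$ at time $n_k$.
- $\mathcal F_k$ is generated by the paths of all channels up to time $n_k$.

The first $N$ steps play each channel once. For $k\ge N$, *decision $k$* chooses $a_{k+1}$ to maximize
$$I_j(k)=\mu_j+\frac{Z_j[s_j(k)]}{s_j(k)}+\sqrt{\frac{\Lambda_k}{s_j(k)}}.$$
The first two terms together are the observed average of the step means. Equal indices are resolved by the lowest label.

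When a time $n$ is under discussion, $i$ denotes the step containing it, and $G(n)=B_i$.

### B. Regret Analysis

Throughout this section we assume
$$B_k=o(k/\ln k).\tag{2}$$
Then $\Lambda_k\asymp\ln k$, and
$$A_i:=\frac12\sum_{k\le i}\sqrt{\Lambda_k/k}\ \asymp\ \sqrt{i\ln i}.$$

**Theorem 1.** *Assume (2), and let all channels be noisy. Then $\Gamma(n)=O(A_i)$. If $M\ge2$, the following also hold.*

*(a) If the optimal channels have common values of $\sigma$ and $\kappa$, then*
$$\Gamma(n)=-c_n\frac{\kappa}{\sigma^2}\sqrt M\,A_i+o(A_i)\qquad\text{for some } c_n\in[1,M-1].$$

*(b) If $\kappa_j<0$ for every optimal $j$, then*
$$\Gamma(n)\ge\Big(\frac12-o(1)\Big)\sqrt M\,A_i\min_{j\text{ optimal}}\frac{|\kappa_j|}{\sigma_j^2}.$$

*The bound $\Gamma(n)=O(A_i)$ remains true without the noise assumption if*
$$\sum_{k\le s}1/B_k=O(\sqrt s).\tag{3}$$

The proof rests on one fact and three lemmas. The lemmas give the loss at a single switch, the balance of the play counts, and the frequency with which two indices are close.

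**Fact 1** (local limit theorem [13], [14]). *For a noisy channel, put $R(x)=r_x-\min_v r_v$ and $U_m=\sum_{t=1}^mR(X_t)$. Let $h\ge0$ belong to the additive group generated by the values of $R$. Then for all states $x,v$, uniformly in $z\in\mathbb R$,*
$$\sqrt m\,\mathbb P_x\{X_m=v,\ z<U_m\le z+h\}-\pi(v)\,h\,\varphi_\sigma\Big(\frac{z-m\pi(R)}{\sqrt m}\Big)\to0 .$$

This statement combines the lattice and non-lattice cases. Their aperiodicity condition holds because $P$ is positive: the matrix $(P(x,v)e^{\mathrm itR(v)})$ has spectral radius below one unless $e^{\mathrm itR}\equiv1$.

**Lemma 1.** *For a noisy channel there are $\alpha>0$ and $\epsilon_B\to0$ such that, for all states $x$ and all real $y$,*
$$\Big|\sqrt B\;\mathbb E_x\big[H(X_B);\,S_B\le y\sqrt B\big]+\kappa\varphi_\sigma(y)\Big|\le\epsilon_Be^{-\alpha y^-},$$
*where $y^-=\max(-y,0)$. The same bound holds for the event $S_B<y\sqrt B$.*

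*Proof.* We first show that
$$\mathbb P_x\{z\le S_m\le z+1\}\le Cm^{-1/2}e^{-cz^2/m}.\tag{4}$$
Split the path into two halves. By positivity of $P$, its law is at most $C$ times the law in which the second half starts independently from a fixed state. On the event in (4), one half sum has modulus at least $(|z|-1)/2$, which has sub-Gaussian probability. Given that half, the other sum lies in a prescribed unit interval, which has probability $O(m^{-1/2})$ by Fact 1. This proves (4).

Now put $z=y\sqrt B+B\pi(R)$. Since $U_m$ is non-decreasing,
$$\mathbb I\{U_B\le z\}=\mathbb I\{z\ge0\}-\sum_{m=1}^B\mathbb I\{U_{m-1}\le z<U_m\}.$$
By the Markov property, the expectation in the lemma equals
$$P^BH(x)\,\mathbb I\{z\ge0\}-\sum_{k=0}^{B-1}\sum_vP^kH(v)\,\mathbb P_x\{X_{B-k}=v,\ z<U_{B-k}\le z+R(v)\}.$$
Multiply this expression by $\sqrt B$. For fixed $k$, the inner sum then tends to $\pi(R\,P^kH)\varphi_\sigma(y)$, uniformly in $y$, by Fact 1. By (4) and $B/(B-k)\le k+1$, its modulus is at most
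$$C\theta^k\sqrt{k+1}\,\exp\big(-c\max(|y|-k,0)^2\big).$$
Moreover,
$$\sum_{k\ge0}\pi(R\,P^kH)=\sum_{k\ge0}\sum_{m\ge1}\gamma(k+m)=\kappa .$$
The first term is $O(\sqrt B\theta^B)$ and vanishes for $y<-\sqrt B$.

Hence the error in the lemma tends to zero uniformly in $y$. It is also at most $Ce^{-2\alpha y^-}$ for some $\alpha>0$. The geometric mean of these two bounds gives the claim. The strict version follows by taking left limits in $y$. ∎

**Lemma 2.** *Assume (2), and assume that all channels are noisy or that (3) holds. There are $\epsilon_i\to0$ and events $E_i\in\mathcal F_i$, with $\mathbb P(E_i^c)=O(i^{-10})$, on which:*

1. *$|Z_j[s]|\le\epsilon_i\sqrt{s\ln i}$ for all $j$ and all $s\le s_j(i)$;*
2. *$s_j(i)\le Ci^{1/4}$ for inferior $j$;*
3. *$|s_j(i)-i/M|\le\epsilon_i i$ for optimal $j$.*

*Proof.* Let $z$ be the maximum of $|Z_j[s]|/\sqrt{s\ln i}$ over all $j$ and $1\le s\le s_j(i)$. For part 1, it suffices to show that $\mathbb P\{z>\epsilon\}\le i^{-10}$ for each fixed $\epsilon>0$ and all large $i$. Since $|Z_j[s]|\le s$, only counts $s>\epsilon^2\ln i$ matter.

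If $a_k=j$, then (1) gives
$$\xi_k=\eta_k+b_k^2\big(H_j(x^j_{k-1})-H_j(x^j_k)\big),\qquad \mathbb E[e^{t\eta_k}\mid\mathcal F_{k-1}]\le e^{Ct^2b_k^2}.$$
The $m$th play of a channel occurs at a step $k\ge m$, and $\sum_{m\le s}b_m^2=o(s)$. We apply the Chernoff bound and a union bound. Outside an event of probability $O(i^{-11})$, the $\eta$ terms contribute at most $\frac\epsilon2\sqrt{s\ln i}$ to every relevant $|Z_j[s]|$.

Under (3), the $H$ terms contribute $O(\sqrt s)$, and part 1 follows. Suppose instead that all channels are noisy. By summation by parts, a run of consecutive plays beginning at step $p$ contributes at most $Cb_p^2$ through its $H$ terms. We must therefore bound a weighted number of runs.

Fix two channels $j,l$. Delete the initialization and all steps that play other channels. What remains is an alternating sequence of *spells* of $j$ and of $l$. For $u=1,2,4,\dots$, let *phase $u$* consist of the decisions $k<i$ with $u\le\min(s_j(k),s_l(k))<2u$. A spell with first step $p$ belongs to the phase of decision $p-1$. We claim that, outside an event of probability $O(i^{-11})$, all pairs and phases satisfy
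$$\sum_{\text{spells in phase }u}b_p\le C(1+z)\sqrt{u\ln i}.\tag{5}$$

One of the two channels, say $j$, has count in $[u,2u)$ throughout the phase. It has at most $u$ spells there. Spells alternate and $b_p$ is non-increasing, so it suffices to bound the sum over the spells of $j$.

Write $y[s]=Z_j[s]/s$. Consider any of these spells except the last. Suppose it takes the count from $s$ to $s'$, and the next spell begins at step $p'$. Whenever $j$ is selected, $I_j\ge I_l$, while $I_j(p'-1)\le I_l(p'-1)$. Between these decisions, $I_l$ changes only through $\Lambda$. Comparing with the first two selections in the spell gives
$$y[s']\le\min\big(y[s],y[s+1]\big)+\sqrt{\Lambda_i}\Big(\frac1{\sqrt s}-\frac1{\sqrt{s'}}\Big)+\frac{\sqrt{\Lambda_{p'-1}}-\sqrt{\Lambda_{p-1}}}{\sqrt u}.$$
If $s'=s+1$, the comparison with $y[s+1]$ is trivial. Summing over these spells and telescoping, we obtain
$$\sum\big(y[s]-y[s+1]\big)^+\le C(1+z)\sqrt{\ln i/u}.$$
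Now $\xi_p^-\le(s+1)(y[s]-y[s+1])^++|y[s]|$, and the last spell has $\xi_p^-\le1$. Therefore
$$\sum_{\text{spells of }j\text{ in phase }u}\xi_p^-\le C(1+z)\sqrt{u\ln i}.\tag{6}$$

On the other hand, $\mathbb E[\xi_p^-\mid\mathcal F_{p-1}]\ge2cb_p$ for some $c>0$. For large $B_p$ this follows from the central limit theorem, and for the finitely many other values it follows from positivity of $P_j$. Since $0\le\xi_p^-\le1$, we get
$$\mathbb E[e^{cb_p-\xi_p^-}\mid\mathcal F_{p-1}]\le1.$$
For fixed $j,l,u$, whether step $p$ begins a spell of $j$ in phase $u$ is $\mathcal F_{p-1}$-measurable. Markov's inequality thus gives $c\sum b_p\le\sum\xi_p^-+12\ln i$ over these spells, except with probability $i^{-12}$. Take a union bound over ordered pairs and phases. Together with (6), this proves (5) for $u\ge\ln i$. For $u<\ln i$, the bound of $u$ spells already suffices.

Every run of $j$ that begins after initialization also begins a spell for some pair $j,l$. If it begins within the first $s$ plays of $j$, its phase has $u\le s$. Also $b_p\le b_u$. By (5), the $H$ terms in $Z_j[s]$ therefore total at most
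$$C+C(1+z)\sqrt{\ln i}\sum_{u\le s,\ u\text{ dyadic}}b_u\sqrt u=o(1)(1+z)\sqrt{s\ln i},$$
uniformly for $s>\epsilon^2\ln i$. Hence $z\le\max\{\epsilon,\ \epsilon/2+o(1)(1+z)\}$, which proves part 1.

Part 1 implies that, for $i^{1/4}\le k\le i$ and all $j$,
$$I_j(k)=\mu_j+(1+o(1))\sqrt{\Lambda_k/s_j(k)}.\tag{7}$$
At these decisions the optimal indices exceed $\mu^*$, so an inferior channel is selected only if its count is at most $C\ln i$. This proves part 2.

Finally, apply (7) at the last selection of the most played optimal channel. Every other optimal channel has at least $1-o(1)$ times its count. With part 2, this proves part 3 after enlarging $\epsilon_i$. ∎

We next describe the gap between two optimal channels $j\ne l$. Put
$$D_k=\frac kM\big(I_j(k)-I_l(k)\big),\qquad w_k^{jl}=\frac{|D_k|}{b_{k+1}},\qquad \delta_k=\frac12\sqrt{\frac{M\Lambda_k}{k}}.$$
With $s=s_j(k)$ and $e=\mathbb I\{a_{k+1}=j\}$, the index satisfies
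$$I_j(k+1)-I_j(k)=e\Big[\frac{\xi_{k+1}-Z_j[s]/s}{s+1}+\sqrt{\frac{\Lambda_k}{s+1}}-\sqrt{\frac{\Lambda_k}{s}}\Big]+\frac{\sqrt{\Lambda_{k+1}}-\sqrt{\Lambda_k}}{\sqrt{s+e}}.$$
On $E_k$, both $Z_j[s]/s$ and $I_j(k)-I_l(k)$ are $o(\delta_k)$, and
$$\beta_k^j:=\frac{k+1}{M(s_j(k)+1)}=1+o(1).$$
Let $\tau_k$ be $1$ if $a_{k+1}=j$, be $-1$ if $a_{k+1}=l$, and be $0$ otherwise. Write $\beta_k=\beta_k^{a_{k+1}}$. On $E_k$ we obtain
$$D_{k+1}=D_k+\tau_k(\beta_k\xi_{k+1}-\delta_k)+\rho_k,\qquad|\rho_k|\le\bar\rho_k.\tag{8}$$
Here $\rho_k$ is $\mathcal F_k$-measurable, and $\bar\rho_k$ is a deterministic sequence with
$$\bar\rho_k=o\big(\delta_k+\sqrt k(\sqrt{\Lambda_{k+1}}-\sqrt{\Lambda_k})\big).$$
Consequently, using (2) for the last relation,
$$\sum_{k<i}\bar\rho_k=o(A_i),\qquad\sum_{k\le i}\delta_k=\sqrt MA_i,\qquad\frac{\delta_k}{b_{k+1}}\to0.\tag{9}$$
All summands below are $O(k^3)$ on $E_k^c$. These exceptional events therefore contribute $O(1)$ in total, and we omit them.

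For functions $h_a$ indexed by channels, define
$$\langle h\rangle_i^{jl}=\sum_{k=N}^{i-1}b_{k+1}\,\mathbb E\big[h_{a_{k+1}}(w_k^{jl});\ a_{k+1}\in\{j,l\}\text{ and }a_{k+1}\text{ is noisy}\big].$$
Call $F:\mathbb R\to\mathbb R$ *admissible* if it is even and Lipschitz, and if $|F'(w)-F_\infty|\le Ce^{-\alpha w}$ for almost all $w>0$, for some $F_\infty$ and some $\alpha>0$. With $g$ standard normal, let
$$(\mathcal LF)_a(w)=\mathbb EF(w+\sigma_ag)-F(w).$$

**Lemma 3.** *Under the assumptions of Lemma 2, $\langle e^{-\alpha w}\rangle_i^{jl}=O(A_i)$ for every $\alpha>0$. If $j,l$ are noisy and $F$ is admissible, then*
$$\langle\mathcal LF\rangle_i^{jl}=F_\infty\sum_{k=N}^{i-1}\delta_k\,\mathbb P\{a_{k+1}\in\{j,l\}\}+o(A_i).\tag{10}$$

*Proof.* Let $F$ be admissible, and put $V_k=b_{k+1}F(D_k/b_{k+1})$. By Lemma 2, $\mathbb E|V_i|=o(A_i)$.

The derivative of $bF(D/b)$ with respect to $b$ is $F(v)-vF'(v)$ at $v=D/b$, and this is bounded. Since $b_k$ is monotone, changes of $b$ contribute $O(1)$ to $V_i-V_N$.

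Write $b=b_{k+1}$, $w=w_k^{jl}$ and $F_0(v)=F(v)-F_\infty v$. If $\tau_k\ne0$, the selected channel has the larger index, so $\tau_kD_k=|D_k|$. By (8), the remaining part of $V_{k+1}-V_k$ is
$$|\tau_k|\Big\{F_\infty(\beta_k\xi_{k+1}-\delta_k)+b\big[F_0(w+\zeta_k)-F_0(w)\big]\Big\}+O(\bar\rho_k),\tag{11}$$
where $\zeta_k=(\beta_k\xi_{k+1}-\delta_k)/b$.

The terms $\beta_k\xi_{k+1}$ belonging to channel $j$ sum to
$$\sum_k\beta_k^j\big(Z_j[s_j(k+1)]-Z_j[s_j(k)]\big).$$
On $E_k$ we have $\beta^j_k-\beta^j_{k-1}=O(1/k)$ and $Z_j[s_j(k)]=o(\sqrt{k\ln k})$. Summation by parts shows that this sum has expectation $o(A_i)$. The same holds for $l$.

Suppose the played channel $a$ is noisy. By (9), the conditional law of $\zeta_k$ tends to $\mathcal N(0,\sigma_a^2)$ uniformly on $E_k$, with uniformly sub-Gaussian tails. For $w\ge0$, the functions
$$v\mapsto e^{\alpha w}\big(F_0(w+v)-F_0(w)\big)$$
vanish at zero and have derivatives bounded by $Ce^{\alpha|v|}$. Their expectations therefore converge uniformly in $w$. So the square bracket in (11) has conditional expectation
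$$(\mathcal LF)_a(w)+o(1)e^{-\alpha w},\tag{12}$$
where the $o(1)$ is uniform as $k\to\infty$. If $a$ is not noisy, then $\xi_{k+1}=0$, and $b$ times the bracket is $O(\delta_k)$.

First take $F(w)=|w|+e^{-\alpha|w|}/\alpha$. Then $F''=\alpha e^{-\alpha|w|}$, so $(\mathcal LF)_a(w)\ge ce^{-\alpha w}$ for noisy $a$. This absorbs the error in (12) for large $k$. Summing the expectations of (11) proves the first assertion.

For general admissible $F$, the first assertion shows that the errors in (12) contribute $o(A_i)$. Summing (11) again gives (10). ∎

*Proof of Theorem 1.* By (1), the expected centered reward in step $k$ is $\mathbb E[H_{a_k}(x_{k-1}^{a_k})-H_{a_k}(x_k^{a_k})]$. An incomplete step contributes $O(1)$. Hence
$$\Gamma(n)=\sum_{k<i}\mathbb E\big[H_{a_k}(x_k^{a_k})-H_{a_{k+1}}(x_k^{a_{k+1}});\ a_{k+1}\ne a_k\big]+O(1).\tag{13}$$
By Lemma 2, steps adjacent to an inferior play contribute $O(i^{1/4})=o(A_i)$. This settles the case $M=1$, so let $M\ge2$.

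Condition on $\mathcal F_k$, and suppose that $E_k$ holds and that $a_{k+1}=j$ is optimal and noisy. Write $b=b_{k+1}$, and let $W_k$ be the minimum of $w_k^{jl}$ over optimal $l\ne j$.

Let $\mathcal O$ be the event that another optimal channel ranks ahead of $j$ at decision $k+1$. It agrees with the switching event unless $a_{k+2}$ is inferior. We may therefore use it in (13), at a total cost of $O(i^{1/4})$. By (8), $\mathcal O$ has the form $\{\xi_{k+1}\le by\}$ or $\{\xi_{k+1}<by\}$, where $y$ is $\mathcal F_k$-measurable and
$$y=\frac{-W_k+\delta_k/b}{\beta_k}+O(\bar\rho_k/b).\tag{14}$$
By Lemma 1, the channel being left contributes
$$b\big[-\kappa_j\varphi_{\sigma_j}(y)+o(1)e^{-\alpha y^-}\big].\tag{15}$$

The channel $l$ being entered is determined by $\mathcal F_k$ and the path of $j$ in step $k+1$. By independence, the mean of $H_l(x^l_{k+1})$ given these data is $O(\theta^{B_{k+1}})=o(b)$. Also $\mathbb P(\mathcal O\mid\mathcal F_k)\le Ce^{-\alpha y^-}$. The contribution of the entered channel is thus absorbed by the error in (15).

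Both functions of $y$ in (15) are Lipschitz, so the last term of (14) can be removed at cost $O(\bar\rho_k)$. Since $\beta_k\to1$ and $\delta_k/b\to0$, expression (15) becomes
$$b\big[-\kappa_j\varphi_{\sigma_j}(W_k)+o(1)e^{-\alpha W_k/2}\big]+O(\bar\rho_k).$$
We have $e^{-\alpha W_k/2}\le\sum_l e^{-\alpha w_k^{jl}/2}$. By Lemma 3 and (9), the errors therefore sum to $o(A_i)$. Writing $a=a_{k+1}$, we obtain
$$\Gamma(n)=-\sum_{k=N}^{i-1}b_{k+1}\,\mathbb E\big[\kappa_a\varphi_{\sigma_a}(W_k);\ a\text{ optimal and noisy}\big]+o(A_i).\tag{16}$$

This also holds under (3) when some channels are not noisy. Such a channel has $H=0$, and the channels entered from it contribute at most $C\sum_{k\le i}\theta^{B_k}=O(\sqrt i)$. In both cases, Lemma 3 and (16) give $\Gamma(n)=O(A_i)$.

Now let all channels be noisy. Summing (10) over unordered pairs of optimal channels gives
$$\sum_{k=N}^{i-1}b_{k+1}\,\mathbb E\Big[\sum_{l\ne a,\ l\text{ optimal}}(\mathcal LF)_a(w_k^{al});\ a\text{ optimal}\Big]=F_\infty(M-1)\sqrt MA_i+o(A_i).\tag{17}$$

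For (a), we use the potential kernel of the Gaussian walk. Let $q$ be the even function with Fourier transform
$$\hat q(t)=\frac{t^2}{e^{\sigma^2t^2/2}-1}.$$
This transform is analytic and rapidly decreasing in a strip around the real axis, so $q$ decays exponentially. An even function $F$ with $F''=q$ is thus admissible, and $F_\infty=\hat q(0)/2=1/\sigma^2$.

By Taylor's formula, $\mathcal LF=q*\chi$, where $\chi(v)=\mathbb E(\sigma g-|v|)^+$. Since $\hat\chi(t)=(1-e^{-\sigma^2t^2/2})/t^2$, we get $\mathcal LF=\varphi_\sigma$.

The number $\varphi_\sigma(W_k)$ is then the largest of the $M-1$ terms in the inner sum of (17). It lies between their average and their sum. Substituting into (16) proves (a).

For (b), take $F(w)=|w|$, so that $F_\infty=1$. For $w\ge W_k$,
$$(\mathcal LF)_a(w)=2\,\mathbb E(\sigma_ag-w)^+\le2\sigma_a^2\varphi_{\sigma_a}(W_k).$$
By (17),
$$\sum_kb_{k+1}\,\mathbb E\big[\sigma_a^2\varphi_{\sigma_a}(W_k);\ a\text{ optimal}\big]\ge\Big(\frac12-o(1)\Big)\sqrt MA_i.$$
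Together with (16), this proves (b). ∎

### C. Corollary

The analysis in [1] favors steps that grow as slowly as possible. For such steps, $\Gamma$ dominates the regret whenever $\kappa\ne0$.

**Corollary 1.** *Suppose that all channels are noisy, that exactly two are optimal, and that these two have the same transition matrix and rewards. If $B_{2k}/B_k\to1$, then*
$$r(n)=\Big(-\frac\kappa{\sigma^2}+o(1)\Big)\sqrt{\frac{2Ln\ln n}{G(n)}}.$$

*Proof.* The sequence $B_k$ is slowly varying. Hence $B_k=k^{o(1)}$, $\ i\sim n/G(n)$ and $A_i\sim\sqrt{Li\ln n}$. Lemma 2 gives $\Pi(n)=O(B_i\,i^{1/4})=o(A_i)$. Apply Theorem 1(a) with $M=2$, where $c_n=1$. ∎

## V. Analysis for Step Length Selection

We now ask whether a different step sequence can avoid this loss. Condition (2) is no longer assumed.

### A. Lower Bound

We use two fixed instances.

- **Instance I** has two channels with constant rewards $1$ and $1/2$.
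- **Instance II** has two independent copies of channel 2 in the simulations of [1]. This is the two-state chain with $p_{01}=0.8$, $p_{10}=0.7$ and rewards $0.1$ and $1$.

All these chains are irreducible, aperiodic and reversible, and their rewards are positive. A two-state chain has $\gamma(k)=\gamma(0)\lambda^k$, where $\lambda=1-p_{01}-p_{10}$. Therefore
$$\frac{\kappa}{\sigma^2}=\frac{\lambda}{1-\lambda^2},\tag{18}$$
which equals $-2/3$ in Instance II.

**Theorem 2.** *Fix any $L>0$ and any non-decreasing divergent step sequence. Let $\psi$ be positive and non-decreasing, with $\psi(2n)=O(\psi(n))$ and $\psi(n)=O(n^p)$ for some $p<1/2$. If CEE has regret $O(\psi(n))$ on Instance I, then on Instance II*
$$r(n)\ge c\sqrt{n\ln n/\psi(n)}\qquad\text{for all large }n.$$
*In particular, CEE cannot have regret $o((n\ln n)^{1/3})$ on both instances.*

*Proof.* We first show that $G(n)=O(\psi(n))$. Put $d(s,t)=s^{-1/2}-t^{-1/2}$. On Instance I, decision $k$ selects channel 2 exactly when
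$$\sqrt{\Lambda_k}\;d\big(s_2(k),s_1(k)\big)>1/2.$$
This happens infinitely often, since otherwise the left side would diverge.

Consider such a decision $k$, with $s=s_2(k)$ large and $t=s_1(k)$. Let $k'>k+1$ be the next step that plays channel 2. We claim that
$$n_{k'}\le e^{6/L}n_k+11B_{k'}.\tag{19}$$

If $t\le4s$, then for large $s$,
$$d(s+1,t+9)-d(s,t)\ge\tfrac92(4s+9)^{-3/2}-\tfrac12s^{-3/2}\ge0.$$
Hence $k'\le k+11$, and (19) holds.

If $t>4s$, then $d(s,t)\ge1/(2\sqrt s)$. It follows that $d(s+1,t+m)\ge(1-1/s)\,d(s,t)$ for all $m\ge0$. The claim is immediate when $k'=k+2$. Otherwise decision $k'-2$ selects channel 1, so
$$\sqrt{\Lambda_{k'-2}}\,(1-1/s)\,d(s,t)\le\tfrac12<\sqrt{\Lambda_k}\,d(s,t).$$
The first inequality implies $\Lambda_k\le2s$. The two together then imply $\Lambda_{k'-2}\le(1+3/s)\Lambda_k\le\Lambda_k+6$. This proves (19).

Given a large time $n$ in step $i$, let $k+1\le i$ be the last step so far that plays channel 2. Then $n_k\le n$ and $B_{k'}\ge G(n)$. Step $k'$ alone costs $B_{k'}/2$, so (19) gives
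$$B_{k'}\le C\psi\big(C(n+B_{k'})\big).$$
Since $\psi$ is sublinear, $B_{k'}\le n$ for large $n$. The doubling condition now yields $G(n)\le B_{k'}\le C\psi(n)$.

At $n=n_k$, this gives $B_k\le C(kB_k)^p$. Hence $B_k=O(k^{p/(1-p)})$, and (2) holds. On Instance II we have $\Pi=0$, so Theorem 1(a) gives
$$r(n)\sim\tfrac23\sqrt2\,A_i\asymp\sqrt{i\ln i}.$$
Since $i\ge n/G(n)\ge cn/\psi(n)$, the lower bound follows. For the last assertion, take $\psi(n)=(n\ln(n+1))^{1/3}$. ∎

### B. A Matching Step Sequence

**Theorem 3.** *Let $B_k=\lceil\sqrt{k\ln(k+1)}\,\rceil$ and $L>0$. On every instance of Section III, with any number of ties, CEE satisfies $|r(n)|=O((n\ln n)^{1/3})$.*

*Proof.* Conditions (2) and (3) hold, and
$$B_i\asymp A_i\asymp\sqrt{i\ln i}\asymp(n\ln n)^{1/3}.$$
Theorem 1 therefore bounds $\Gamma$. Let $l$ be an inferior channel with gap $\Delta=\mu^*-\mu_l$. We show that its expected number of plays in steps $k+1,\dots,2k$ is $O(1)$. Summing over dyadic ranges then gives $\Pi(n)=O(B_i)$.

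Suppose that $E_m$ holds and $|\xi_m|\le\Delta/4$ for all $m\in[k/2,2k]$. This fails with probability $O(k^{-9})$. For large $k$, some decision $k_0\in[k/2,k]$ selects an optimal channel, whose index is $\mu^*+O(\sqrt{\ln k/k})$. With $s=s_l(m)$, define
$$\Psi_m=s\big(I_l(m)-\mu^*\big)=Z_l[s]-s\Delta+\sqrt{\Lambda_ms}.$$
By part 2 of Lemma 2, $\Psi_{k_0}\le1$. By (7), $\sqrt{\Lambda_{k_0}/s_l(k_0)}\le\Delta+o(1)$. Since $\Lambda_{2k}-\Lambda_{k_0}=O(1)$, this bound on the exploration term persists up to decision $2k$.

Let $m\in[k_0,2k)$ be the last decision that selects $l$, if there is one. By (7), $\Psi_m\ge0$ and $s_l(m)=O(\ln k)$. Between $k_0$ and $m$, the growth of $\Lambda$ adds at most
$$\sqrt{s_l(m)}\big(\sqrt{\Lambda_{2k}}-\sqrt{\Lambda_{k_0}}\big)=O(1)$$
to $\Psi$. Apart from this, each play of $l$ changes $\Psi$ by at most
$$\Delta/4-\Delta+\Delta/2+o(1)\le-\Delta/5.$$
Hence there are only $O(1)$ such plays. ∎

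## VI. Numerical Examples

### A. Channel Model and Parameters

Take two independent copies of one of the five Gilbert–Elliott channels simulated in [1], and use slowly varying steps. The table gives the limit of $r(n)\big/\sqrt{2Ln\ln n/G(n)}$. The entries are computed from Corollary 1 and (18), not simulated.

| Channel | $p_{01},\,p_{10}$ | $\lambda$ | Limit |
|---|---|---|---|
| 1 | 0.3, 0.9 | $-0.2$ | $5/24$ |
| 2 | 0.8, 0.7 | $-0.5$ | $2/3$ |
| 3 | 0.5, 0.1 | $0.4$ | $-10/21$ |
| 4 | 0.2, 0.4 | $0.4$ | $-10/21$ |
| 5 | 0.1, 0.5 | $0.4$ | $-10/21$ |

### B. Discussion

First, the limit depends only on the second eigenvalue $\lambda$. Neither the stationary distribution nor the two reward values enter.

Second, the regret is negative on positively correlated channels. This possibility was raised in [1]. Corollary 1 confirms it and shows that the advantage per slot vanishes at rate $\sqrt{\ln n/(nG(n))}$.

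Third, at a fixed horizon the effect does not require an exact tie, because $r(n)$ is continuous in the transition probabilities. A sufficiently small perturbation of Instance II has distinct means, satisfies $\Pi(n)\le1$, and changes $r(n)$ by at most one.

Lastly, the barrier is a property of CEE and not of the learning problem. By the identity behind (13), any policy has $|\Gamma(n)|\le C(1+\mathbb E[\text{number of switches}])$. Geometrically growing epochs, as in [7], therefore give $\Gamma(n)=O(\ln n)$.

## VII. Conclusion

We have shown that the near-logarithmic guarantee of CEE does not extend to tied best channels. Once ties are allowed, the best order attainable by a divergent step sequence is exactly $(n\ln n)^{1/3}$, for single channel selection with positive transition matrices. Slowly growing steps, which are the best choice for distinct means, can give regret $n^{1/2-o(1)}$, with an explicit constant for two identical channels. The exact constant for three or more tied channels, and the case of several simultaneous plays, remain open.
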